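# The Effective Number of Neighbors for Layer-Averaged Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The out-of-distribution score of Bahri, Jiang, Tay and Metzler (2021) averages normalized $k$-NN radii over the layers of a network. It is run with $k=1$, although its guarantees concern a single radius and need $k\gtrsim\log n$. We ask how many neighbors the layers are worth. For $M$ layers that distort $d$-dimensional data by at most $\kappa$, we determine the largest asymptotic variance reduction up to a universal constant, simultaneously in $k$, $M$, $d$ and $\kappa$. The answer depends on the parity of $d$. We also show that with $k=1$ and suitable linear layers the score ranks points by density at the minimax rate when $d\ge3$, and that a randomly initialized layer of width $N$ is worth order $\min(1,d^2/N)$ neighbors.

## 1 Introduction

Systems for fraud screening, fault monitoring and medical imaging need to recognize inputs unlike their training data. A classical score for such out-of-distribution (OOD) inputs is the distance to the $k$-th nearest training point. Bahri et al. (2021) compute this distance in several layers of a label-smoothed classifier, divide each by its training average, and take the mean over layers.

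Their analysis and their practice differ in two ways. The theorems treat one radius, while the algorithm averages several. The theorems need $k\ge2^8\log(2/\delta)^2d\log n$, while the experiments favor $k=1$. A single $1$-NN radius has fluctuations that do not vanish relative to its mean, so it cannot consistently rank points by density. This suggests that the two differences are related.

**Question.** *Can averaging over layers replace increasing $k$, and at what exchange rate?*

All layers see the same sample, so their radii are dependent. If the layers only rescale the data, averaging achieves nothing. However, a ball in one layer pulls back to an ellipsoid in the input, and different ellipsoids contain different training points. We show that the overlap of these ellipsoids answers the question.

Our contributions are the following.

- We find the large-sample law of the score and show that its effective number of neighbors is of order $k/\Omega$, where $\Omega$ is the mean overlap (Theorem 1).
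- Our main result determines the largest effective number of neighbors at a given depth, dimension and distortion, up to a universal constant (Theorem 2).
- We prove a finite-sample ranking guarantee for $k=1$, with no subsampling and with the original normalization. It is minimax optimal for $d\ge3$ (Theorem 3).
- We determine the exchange rate in random leaky ReLU networks (Theorem 4).

## 2 Algorithm

We recall the score of Bahri et al. Let $X=\{X_1,\dots,X_n\}$ be drawn i.i.d. from a density $f$ on $\mathbb R^d$. Let $g_1,\dots,g_M$ map the input to the layers. We take these maps to be independent of $X$.

**Definition 1.** Let $r_k(x;S)$ be the distance from $x$ to its $k$-th nearest point of $S$. The score is
$$\hat T(x)=\frac1M\sum_{i=1}^M\frac{r_k(g_i(x);g_i(X))}{\hat Q_i},\qquad \hat Q_i=\frac1n\sum_{j=1}^n r_k\big(g_i(X_j);g_i(X\setminus\{X_j\})\big).$$

Large scores are flagged as OOD. To describe the layers near $x$, let $v_d$ be the volume of the unit ball and put
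$$A_i=Dg_i(x),\quad J_i=\sqrt{\det A_i^\top A_i},\quad V_i(y)=\frac{v_d|A_iy|^d}{J_i},\quad E_i=\{y:V_i(y)\le1\}.$$
Thus $E_i$ is the neighborhood searched by layer $i$, scaled to unit volume. The *distortion* of the layer at $x$ is the condition number of $A_i$.

## 3 Theoretical Results

The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise. All proofs are in the Appendix.

### 3.1 Overlap result

**Assumption 1 (Regularity).** The support $\mathcal X$ of $f$ is compact and convex, $f$ is continuous and positive on $\mathcal X$, and each $g_i$ is bi-Lipschitz on $\mathcal X$.

Call $x$ *regular* if it is interior to $\mathcal X$ and every $g_i$ is differentiable there. Almost every point of $\mathcal X$ is regular. Define
$$s_i(x)=\frac{(J_i(x)/f(x))^{1/d}}{\int_{\mathcal X}J_i^{1/d}f^{1-1/d}},\qquad w_i=\frac{s_i}{\sum_js_j},\qquad \Omega=\sum_{i,j}w_iw_j\operatorname{vol}(E_i\cap E_j).$$
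Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d$. Let $\Gamma_i$ be the $k$-th smallest value of $V_i$ on $\Pi$, which has the Gamma$(k)$ law, and let $R_i=\Gamma_i^{1/d}/\mathbb E\Gamma_i^{1/d}$.

**Definition 2.** The *effective number of neighbors* at $x$ is
$$k_{\rm eff}(x)=k\,\frac{\operatorname{Var}R_1}{\operatorname{Var}\sum_iw_iR_i}.$$

**Theorem 1.** *Under Assumption 1, fix $k$ and a regular $x$. As $n\to\infty$, $\hat T(x)$ converges in law to $T(x)=\frac1M\sum_is_i(x)R_i$. Moreover,*
$$\frac{\operatorname{Var}T(x)}{(\mathbb ET(x))^2}\asymp\frac1{d^2k_{\rm eff}(x)},\qquad k_{\rm eff}(x)\asymp\frac k\Omega .$$

The mean of $T(x)$ does not depend on $k$. Its relative noise is of the same order as that of a single radius with $k_{\rm eff}$ neighbors. When $d=1$ all the $E_i$ coincide, and $k_{\rm eff}=k$ at any depth.

### 3.2 Sharp exchange rate result

For $d\ge2$ and $\kappa\ge1$, put
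$$c=\frac{\kappa+1}{2\sqrt\kappa},\qquad\tau=\frac{\kappa-1}{\kappa+1},\qquad L=\log\Big(e+\frac\kappa d\Big),$$
$$\Phi_d(\kappa)=\begin{cases}c^{d-1}\big(\tau\sqrt d+c/L\big),&d\text{ even},\\[2pt] c^{d-1}\big(\tau\sqrt d+L\big),&d\text{ odd}.\end{cases}$$

**Theorem 2.** *Let $d\ge2$ and suppose Assumption 1 holds. Any $M$ layers of distortion at most $\kappa$ at a regular point $x$ satisfy*
$$k_{\rm eff}(x)\lesssim k\min\{M,\Phi_d(\kappa)\}.$$
*Conversely, there are $M$ linear layers of distortion at most $\kappa$ for which the reverse inequality holds for every $k$ and every interior $x$. Both constants are universal.*

For fixed $d$ and large $\kappa$, with constants depending on $d$,
$$\Phi_d(\kappa)\asymp\frac{\kappa^{d/2}}{\log\kappa}\quad(d\text{ even}),\qquad \Phi_d(\kappa)\asymp\kappa^{(d-1)/2}\log\kappa\quad(d\text{ odd}).$$
The optimal layers stretch half of the directions. In odd dimension one direction is left over, and varying its stretch from layer to layer gains a logarithm.

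In high dimension very little distortion is needed. If $M\to\infty$ and $\log M=o(d)$, the least distortion that permits $k_{\rm eff}\asymp kM$ is
$$\kappa=1+(1+o(1))\sqrt{8(\log M)/d}.$$

### 3.3 Ranking preservation with one neighbor

We now let the layers depend on $n$, and replace Assumption 1 by the smoothness condition of Bahri et al.

**Assumption 2 (Smoothness).** The density $f$ vanishes outside the unit ball, and $|f(x)-f(x')|\le C_\beta|x-x'|^\beta$ on $\mathbb R^d$, where $0<\beta\le1$.

**Theorem 3.** *Let $n\ge3$. Put $\epsilon_n=n^{-\beta/(2\beta+d)}$ for $d\ge3$, and $\epsilon_n=((\log n)/n)^{\beta/(2\beta+2)}$ for $d=2$. Take $k=1$, $M=\lceil\epsilon_n^{-2}\rceil$ and $\kappa=n\epsilon_n^{d/\beta}$. There are unit vectors $u_1,\dots,u_M$ such that the layers*
$$g_i(x)=x+(\kappa-1)\langle u_i,x\rangle u_i$$
*have the following property. For every $b>0$, every $f$ satisfying Assumption 2, and all $x_1,x_2\in\mathbb R^d$ with $f(x_1)\ge b$ and $f(x_1)>f(x_2)$,*
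$$\mathbb P\big(\hat T(x_1)\ge\hat T(x_2)\big)\le\frac{C\epsilon_n^2}{(f(x_1)-f(x_2))^2},\qquad C=C(d,\beta,C_\beta,b).$$

The point $x_2$ may lie outside the support. No score resolves gaps of smaller order than $n^{-\beta/(2\beta+d)}$, by the standard argument recalled after the proof. The guarantee is for each pair of points. It cannot hold for all pairs simultaneously, because with $k=1$ the score vanishes at every training point.

### 3.4 Performance under random initialization

Let $g_0(x)=x$ and $g_i=\psi(\mathbf W_ig_{i-1}+\mathbf b_i)\in\mathbb R^N$, where $\psi(u)=\max(u,au)$ acts coordinatewise and $0<a\le1$. All parameters are independent centered Gaussians of positive variance, and the weights within a layer have a common variance.

**Theorem 4.** *Let $d\ge2$, $N\ge2d$ and $M\le N$. Let $f$ be as in Assumption 1, and fix an interior point $x$ and $0<\delta<1$. With probability at least $1-\delta$ over the network,*
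$$k_{\rm eff}(x)\asymp k\Big(1+M\min\Big\{1,\frac{d^2}N\Big\}\Big),$$
*with constants depending only on $a$ and $\delta$.*

When $d^2\ge N$, consecutive layers are therefore as good as independent samples, up to a constant. In wider networks it takes order $N/d^2$ layers to double $k_{\rm eff}$.

## 4 Related Work

**Out-of-Distribution Detection.** Lee et al. (2018) and Papernot and McDaniel (2018) also combine evidence across layers, and Hossain et al. (2026) point out that additive fusion ignores the dependence between them. The guarantees of Gu et al. (2019), Bahri et al. (2021) and Sun et al. (2022) concern neighbor distances in one metric. We know of no earlier variance analysis of the layer average.

**Nearest-Neighbor Ensembles.** Optimal rates with small $k$ are known when the *sample* varies across the ensemble, by bagging (Biau et al., 2010) or splitting (Ryu and Kim, 2022). Cai et al. (2025) analyze bagged distances for anomaly detection. In Theorem 3 every search uses the whole sample, and only the metric varies.

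Varying the metric is itself an established idea. Aggarwal and Sathe (2015) discuss feature bagging for outlier scores in terms of bias and variance. Lin and Jeon (2006) and Biau and Devroye (2010) study the points that are nearest under some coordinatewise monotone metric. The new content of Theorem 2 is a sharp limit on the variance reduction, valid for every ensemble of bounded distortion.

**Geometry and Random Networks.** For $d=2$, the logarithm in Theorem 2 is the one in Córdoba's (1977) overlap estimate for thin rectangles. Amari et al. (2018) show in a mean-field approximation that random layers change the local metric conformally, which corresponds to $k_{\rm eff}=k$. Theorem 4 measures the finite-width departure from this. Its proof uses the factorization for rotation-invariant matrix products of Cohen and Newman (1984) and a sign-flip argument as in Hanin and Nica (2020).

## 5 Discussion and Conclusion

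### 5.1 What about label smoothing?

Bahri et al. model label smoothing by a map that is a similarity on the support. A similarity changes neither $E_i$ nor $s_i$. In that model the two ingredients of their method therefore have separate roles: smoothing widens the relative gap to outliers, and averaging reduces sampling noise.

### 5.2 Conclusion

Layers can replace neighbors, at a rate set by the overlap of their neighborhoods, and Theorem 2 gives the best possible rate. Theorems 1, 2 and 4 concern the limit $n\to\infty$, which may be approached slowly in high dimension. We ran no experiments and make no claim about the overlaps of trained networks. We have also not shown that the logarithm in Theorem 3 is necessary for $d=2$.

# Appendix

## A Proofs

The positive constants $C$ and $c_0$ may change from line to line.

### A.1 Proof of Theorem 1

**Lemma 1 (Last and Penrose, 2011).** *Let $Y$ be a square-integrable function of $\Pi$, and let $D_yY$ be its change when the point $y$ is added. Then*
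$$\int(\mathbb ED_yY)^2dy\le\operatorname{Var}Y\le\int\mathbb E(D_yY)^2dy.$$

**Lemma 2.** *For nonincreasing $H\ge0$ and $t>0$,*
$$H(t)\sqrt{t\Omega}\le\Big\|\sum_iw_iH(V_i)\Big\|_{L^2(\mathbb R^d)}\le\sqrt\Omega\int_0^\infty\frac{H(v)}{2\sqrt v}\,dv.$$

*Proof.* Since $\{V_i\le t\}=t^{1/d}E_i$, both bounds are equalities for $H=1_{[0,t]}$. The first follows in general by monotonicity. The second follows by writing $H$ as a mixture of such indicators and applying Minkowski's inequality. ∎

**The limit.** The points $(nf(x))^{1/d}(X_j-x)$ converge to $\Pi$ on bounded sets, and the limits at two distinct interior points are independent. By the bi-Lipschitz property, the $k$ nearest neighbors in every layer lie within a fixed multiple of $r_k(x;X)$ of $x$. Differentiability then gives, jointly in $i$,
$$n^{1/d}r_k(g_i(x);g_i(X))\Rightarrow\big(J_i\Gamma_i/(v_df(x))\big)^{1/d}.$$

Balls of radius $r\le\operatorname{diam}\mathcal X$ centered in $\mathcal X$ have probability at least a fixed multiple of $r^d$. Hence each moment of the left side is bounded uniformly in $x$ and $n$. Dominated convergence, applied to the first two moments of $n^{1/d}\hat Q_i$, yields
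$$n^{1/d}\hat Q_i\to v_d^{-1/d}\,\mathbb E\Gamma_i^{1/d}\int_{\mathcal X} J_i^{1/d}f^{1-1/d}\quad\text{in }L^2.$$
Slutsky's lemma gives $\hat T(x)\Rightarrow T(x)$.

**The variance.** The ordered values $t_1<t_2<\cdots$ of $V_i$ on $\Pi$ form a unit-rate Poisson process. Put $t_0=0$. Adding a point with $V_i=v$ lowers $d\,\Gamma_i^{1/d}$ by
$$\Delta(v)=\int_v^\infty t^{1/d-1}1\{t_{k-1}\le t<t_k\}\,dt\le t_k^{1/d}\log_+\frac{t_k}{\max(v,t_{k-1})}.$$
As a function of $t$, $\mathbb P(t_{k-1}\le t<t_k)$ is the density of $t_k$. So
$$\mathbb E\Delta(k)\ge(2k)^{1/d-1}\,\mathbb P(k\le t_k\le2k)\gtrsim k^{1/d-1}.$$
In the other direction,
$$\|\Delta(v)\|_2\lesssim k^{1/d-1}\min\{(k/v)^{1/4},k/v\}.$$
For $k=1$ this follows from $\log_+u\le\min(4u^{1/4},u)$. For $k\ge2$, note that $\Delta(v)=0$ unless $t_k>v$, and that $\log(t_k/t_{k-1})$ is exponential with rate $k-1$ and independent of $t_k$.

Lemmas 1 and 2, with Minkowski's inequality for the upper bound, now give
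$$\operatorname{Var}\Big(d\sum_iw_i\Gamma_i^{1/d}\Big)\asymp k^{2/d-1}\Omega.$$
Since $\mathbb E\Gamma_i^{1/d}\asymp k^{1/d}$, and $\Omega=1$ for a single layer, both claims follow. ∎

### A.2 Proof of Theorem 2

Put $h=\frac12\log\kappa$, so that $c=\cosh h$ and $\tau=\tanh h$. Also put
$$m=\lfloor d/2\rfloor,\quad\sigma=\operatorname{arsinh}\frac c{\sqrt d},\quad q(y)=1+\frac{\sinh^2y}{c^2},\quad\Psi=\frac{c^d(1+\tau\sqrt d)}{\sigma\sqrt d}.$$
Then $\cosh(y+h)\cosh(y-h)=c^2q(y)$, $\sigma\le h+1$, and $q\le1+1/d$ on $[-\sigma,\sigma]$. The definitions give two regimes.

- If $\sigma\le3$, then $L\asymp1$ and $\sigma\sqrt d\asymp c\lesssim1+\tau\sqrt d$. Hence $\Phi_d\asymp\Psi\asymp c^{d-1}(1+\tau\sqrt d)$ for both parities.
- If $\sigma>3$, then $\tau\asymp1$, $L\asymp\sigma\le h$ and $h=\sigma+\frac12\log d+O(1)$. Hence $\Phi_d\asymp\Psi$ for even $d$, and $\Phi_d\asymp c^{d-1}(\sqrt d+h)$ for odd $d$.

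**Step 1: reduction to the real line.** Every admissible ellipsoid is a rotation of $E_\lambda=\{y:v_d|e^\lambda y|^d\le1\}$, where $e^\lambda=\operatorname{diag}(e^{\lambda_i})$ and
$$\sum_i\lambda_i=0,\qquad\max_i\lambda_i-\min_i\lambda_i\le2h.$$
These conditions imply $|\lambda_i|\le2h$ and $\sum\lambda_i^2\le dh^2$. For $\theta$ uniform on the sphere, set
$$Z=\log|e^\lambda\theta|,\qquad\nu_\lambda(dz)=e^{-dz/2}\,\mathbb P(Z\in dz).$$
Draw $\lambda$ from a law $\mu$, rotate $E_\lambda$ uniformly, and call the result $E$. Then $\mathbb P(y\in E)=\mathbb P(v_d|y|^d\le e^{-dZ})$. With $\nu=\int\nu_\lambda\,d\mu$ and $Z'$ an independent copy of $Z$,
$$\mathcal I(\mu):=\int\mathbb P(y\in E)^2dy=\mathbb E\min(e^{-dZ},e^{-dZ'})=\iint e^{-d|z-z'|/2}\,\nu(dz)\nu(dz').$$

We have $\Omega=\|\sum w_i1_{E_i}\|_2^2\ge\sum w_i^2\ge1/M$. Averaging over rotations cannot increase the norm, so also $\Omega\ge\inf_\mu\mathcal I(\mu)$. Conversely, linear layers have $w_i=1/M$, and $M$ independent copies of $E$ give $\mathbb E\Omega\le1/M+\mathcal I(\mu)$. By Theorem 1, it remains to prove
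$$\inf_\mu\mathcal I(\mu)\asymp1/\Phi_d(\kappa).\tag{1}$$

**Step 2: an identity.** For real $x$, define
$$F_\lambda(x)=\prod_i\cosh(x+\lambda_i)^{-1/2},\qquad W_x=\sum_i\theta_i^2\tanh(x+\lambda_i).$$
In particular $F_0=\cosh^{-d/2}$. For every measurable $\varphi\ge0$,
$$\int\varphi(\tanh(x+z))F_0(x+z)\,\nu_\lambda(dz)=F_\lambda(x)\,\mathbb E\varphi(W_x).\tag{2}$$
Indeed, both sides equal
$$(2\pi)^{-d/2}\int_{\mathbb R^d}\varphi\Big(\frac{|e^{x+\lambda}y|^2-|y|^2}{|e^{x+\lambda}y|^2+|y|^2}\Big)\exp\Big(-\frac{|e^{x+\lambda}y|^2+|y|^2}{4e^x}\Big)dy.$$
Polar coordinates give the left side. The substitution $y_i'=y_i(e^{\lambda_i}\cosh(x+\lambda_i))^{1/2}$ gives the right side.

Take $\varphi=1$ and write $\|\nu_\lambda\|$ for total mass. Since $\int F_0\asymp d^{-1/2}$,
$$F_\lambda(x)=\int F_0(x+z)\,\nu_\lambda(dz),\qquad\|\nu_\lambda\|=\frac{\int F_\lambda}{\int F_0}\asymp\sqrt d\int F_\lambda.\tag{3}$$
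Taking $\varphi(w)=(1+|w|)^{-d/2}$ gives
$$K_\lambda(x):=\int e^{-d|x+z|/2}\,\nu_\lambda(dz)=F_\lambda(x)\,\mathbb E(1+|W_x|)^{-d/2}.\tag{4}$$

**Step 3: constructions.** We use the bound $\mathcal I(\mu)\le\|\nu\|\sup_x\int K_\lambda(x)\,d\mu$.

Take a vector with $m$ entries $h$ and $m$ entries $-h$. If $d$ is odd, append an entry $t\in[-h,h]$, and otherwise set $t=0$. Subtract $t/d$ from all entries to obtain $\lambda$. With $y=x-t/d$,
$$F_\lambda(x)=c^{-m}q(y)^{-m/2}\chi,$$
where $\chi=1$ for even $d$ and $\chi=\cosh(y+t)^{-1/2}$ for odd $d$. We claim that
$$K_\lambda(x)\lesssim\frac{c^{-m}q(y)^{-m/4}\chi}{1+\tau\sqrt d}.\tag{5}$$

For $m\le3$ this follows from $K_\lambda\le F_\lambda$. For $m\ge4$, condition on $S=\sum_{i\le2m}\theta_i^2$. Then $W_x$ is an affine function, with slope $2S\tau/q(y)$, of a Beta$(m/2,m/2)$ variable, whose density is $O(\sqrt d)$. We have $\mathbb ES^{-1}\lesssim1$ and $\int_{-1}^1(1+|w|)^{-d/2}dw\lesssim1/d$. The expectation in (4) is therefore $\lesssim\min\{1,q/(\tau\sqrt d)\}$, and (5) follows because $q^{1-m/2}\le q^{-m/4}$.

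Write $q=1+p^2/d$ with $p=|\sinh y|/\sinh\sigma$, and note that $p\ge e^{|y|-\sigma}$ for $|y|\ge\sigma$. Bernoulli's inequality gives $q^{-m/2}\lesssim\min(1,p^{-1})$. If $\sigma\le1/2$, then $m\ge2$, and it gives $q^{-m/2}\lesssim\min(1,p^{-2})$. Hence
$$\int q^{-m/2}dy\lesssim\sigma,\qquad\int q^{-m/2}e^{|y|/2}dy\lesssim\min(\sigma,1)e^{\sigma/2},\qquad q^{-m/4}e^{|y|/2}\lesssim e^{\sigma/2}.$$
Now apply (3) and (5).

- For even $d$, we get $\mathcal I\lesssim1/\Psi$.
- For odd $d$ and $t=h$, we have $\chi\le c^{-1/2}e^{|y|/2}$. Since $\min(\sigma,1)e^\sigma\asymp c/\sqrt d$, we get $\mathcal I\lesssim c^{1-d}/(1+\tau\sqrt d)$.
- For odd $d$ and $\sigma>3$, we may instead draw $t$ uniformly from $[-h,h]$. Then $\|\nu\|\lesssim c^{-m}\sqrt d$. For fixed $x$, the average of $\chi=\cosh(x+t-t/d)^{-1/2}$ is $O(1/h)$. So $\mathcal I\lesssim c^{1-d}/h$.

This proves the upper bound in (1). From now on $\mu$ is arbitrary.

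**Step 4: lower bound for $h\le4$.** The function
$$\gamma(v)=\log\cosh\sqrt v=\sum_{j\ge1}\log\Big(1+\frac v{\pi^2(j-1/2)^2}\Big)$$
is increasing, and $-\gamma''\asymp1$ on $[0,64]$. Put $D=\sum_i(\lambda_i^2-h^2)^2$. Taylor expansion at $h^2$, together with $\sum\lambda_i^2\le dh^2$, gives
$$F_\lambda(0)\ge c^{-d/2}e^{c_0D}.$$
Since $\tanh u=2u\gamma'(u^2)$ and $\sum\lambda_i=0$,
$$|\mathbb EW_0|=\frac2d\Big|\sum_i\lambda_i\big(\gamma'(\lambda_i^2)-\gamma'(h^2)\big)\Big|\lesssim h\sqrt{D/d}.$$
Also $\operatorname{Var}W_0\le\frac2{d(d+2)}\sum\tanh^2\lambda_i\le2h^2/d$, and $|W_0|\le\tanh8$. With $\ell=h/\sqrt d+1/d$, it follows that $\mathbb E|\operatorname{artanh}W_0|\lesssim\ell(1+\sqrt D)$. By (2), the bound $F_0\le1$ and Jensen's inequality,
$$\int e^{-|z|/\ell}\,\nu_\lambda(dz)\ge c^{-d/2}e^{c_0D-C(1+\sqrt D)}\gtrsim c^{-d/2}.$$
Average over $\mu$, and partition $\mathbb R$ into intervals $P_j$ of length $1/d$. Cauchy–Schwarz gives
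$$c^{-d}\lesssim d\ell\sum_j\nu(P_j)^2\lesssim(1+h\sqrt d)\,\mathcal I(\mu).$$
This is the required bound, since here $c\asymp L\asymp1$ and $\tau\asymp h$.

**Step 5: lower bound for $h>4$.** The Fourier transform of $e^{-d|z|/2}$ is $d/(d^2/4+\xi^2)$. Since $\int|F_0'|=2$,
$$|\hat F_0(\xi)|^2\lesssim\min(d^{-1},\xi^{-2})\lesssim\frac d{d^2/4+\xi^2}.$$
Plancherel's theorem and (3) therefore give, for every $h$,
$$\mathcal I(\mu)\gtrsim\Big\|\int F_\lambda\,d\mu\Big\|_2^2.\tag{6}$$

Fix $|x|\le\sigma/5\le h/4$, and let $\gamma_x(v)=\log(\cosh2\sqrt v+\cosh2x)$. With $w=2\sqrt v$,
$$\sinh^2w\,\frac{d}{dw}\frac2{\gamma_x'(v)}=\sum_{j\ge1}\frac{4^j-2j\cosh2x}{(2j+1)!}\,w^{2j+1}.$$
The coefficients change sign at most once, from negative to positive, so the series does too. Thus $\gamma_x$ is convex on an initial interval, possibly empty, and concave afterwards. Moreover,
$$\gamma_x(h^2)-\gamma_x(0)=\log\Big(1+\frac{\sinh^2h}{\cosh^2x}\Big)\ge\frac{3h}2-2>h\ge h^2\gamma_x'(h^2).$$
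So the tangent at $h^2$ lies strictly above the graph at $0$, which forces $h^2$ into the concave part. The tangent then lies above the concave part and above both ends of the convex part, hence above the whole graph. Its slope is positive, so $\sum_i\gamma_x(\lambda_i^2)\le d\gamma_x(h^2)$. Equivalently,
$$F_\lambda(x)F_\lambda(-x)\ge(c^2q(x))^{-d/2}\gtrsim c^{-d}.$$
Thus $F_\lambda(x)+F_\lambda(-x)\gtrsim c^{-d/2}$ for $|x|\le\sigma/5$, and (6) gives $\mathcal I(\mu)\gtrsim\sigma c^{-d}\asymp1/\Psi$. This proves (1) unless $d$ is odd and $\sigma>3$.

**Step 6: lower bound for odd $d$ and $\sigma>3$.** Put $x_0=\sigma-h/d$ and
$$\varphi(x)=1\{|x|\le2h\}+\frac{d^{1/4}}{1+|x-x_0|}+\frac{d^{1/4}}{1+|x+x_0|}.$$
Then $\|\varphi\|_2^2\lesssim h+\sqrt d$. By (6) and Cauchy–Schwarz, it suffices to show that every admissible $\lambda$ satisfies
$$\int\varphi F_\lambda\gtrsim c^{-m}.\tag{7}$$

Write $\lambda_i=u_i-rh/d$, with $u\in[-h,h]^d$ and $\sum u_i=rh$. As $\varphi$ is even, we may assume $r\ge0$. Put $y=x-rh/d$ and $P=[-\sigma,1-\sigma]$. For $y\in P$,
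$$|x+x_0|\le1+|r-1|h/d.\tag{8}$$

*Case $r\ge1$.* Bound the convex function $\log\cosh(y+\cdot)$ by its chord on $[-h,h]$. This gives
$$F_\lambda(x)\ge(c^2q(y))^{-d/4}\Big(\frac{\cosh(y-h)}{\cosh(y+h)}\Big)^{r/4}.$$
For $y\in P$ the ratio is at least $e^{2\sigma-3}$, so $F_\lambda(x)\gtrsim c^{-m}d^{-1/4}e^{(r-1)\sigma/4}$. By (8) and $h/d\lesssim\sigma$, we also have $\varphi(x)\gtrsim d^{1/4}/(1+(r-1)\sigma)$. Integrating over $y\in P$ proves (7).

*Case $r<1$.* Put $t=rh$. The vertices of the polytope $\{u\in[-h,h]^d:\sum u_i=t\}$ have $m$ entries $h$, $m$ entries $-h$, and one entry $t$. The convex function $\sum\log\cosh(y+u_i)$ is maximized at a vertex, so
$$F_\lambda(x)\gtrsim c^{-m}\cosh(y+t)^{-1/2}\qquad(|y|\le\sigma).$$
If $t\le\sigma$, integrate over $y\in[-t,1-t]$, where $\varphi(x)\ge1$. If $t>\sigma$, integrate over $y\in P$. There $|y+t|\le h-\sigma+1$, so $F_\lambda(x)\gtrsim c^{-m}d^{-1/4}$. Also $(1-r)h/d\le(h-\sigma)/d\lesssim1$, so (8) gives $\varphi(x)\gtrsim d^{1/4}$. In both cases (7) holds. ∎

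### A.3 Proof of Theorem 3

Constants may depend on $d,\beta,C_\beta,b$. Write $\epsilon=\epsilon_n$ and $\Delta=f(x_1)-f(x_2)$, and note that $f\le C_\beta$. We may assume that $n$ and $\Delta/\epsilon$ are large. Rescaling a layer does not change $\hat T$, so replace $g_i$ by $A_i=\kappa^{-1/d}g_i$, which has determinant one.

**Directions.** The ellipsoid $E_i$ lies in the ball of radius $C\kappa^{1/d}$ and in the slab $|\langle u_i,y\rangle|\le C\kappa^{1/d-1}$. Hence
$$\operatorname{vol}(E_i\cap E_j)\lesssim\min\Big\{1,\frac1{\kappa\sin\angle(u_i,u_j)}\Big\}.$$
For independent uniform directions, the mean is $O(1/\kappa)$ if $d\ge3$ and $O((\log\kappa)/\kappa)$ if $d=2$. Both are $O(\epsilon^2)$, so we can fix directions for which $\Omega\lesssim\epsilon^2$ with weights $1/M$.

**Radii.** Put $\Gamma_i(x)=n\min_jV_i(X_j-x)$. Then $\mathbb P(\Gamma_i(x)>t)=(1-p)^n$, where $p$ is the probability of $x+(t/n)^{1/d}E_i$. By smoothness,
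$$|np-tf(x)|\lesssim t(t\kappa/n)^{\beta/d}=\epsilon\,t^{1+\beta/d}.$$
Let $Y_i(x)=\min(\Gamma_i(x),t_*)^{1/d}$ and $\mu_d=\int_0^\infty e^{-u^d}du$, with $t_*$ chosen as follows.

- If $f(x)\ge b/2$, take $t_*=\log^2n$. For $t\le t_*$ we have $np\ge bt/4$. So the probability that any $\Gamma_i(x)$ is truncated is $O(\epsilon^2)$, and integrating the tail gives $\mathbb EY_i(x)=\mu_df(x)^{-1/d}+O(\epsilon)$.
- If $f(x)<b/2$, take $t_*$ to be a constant so large that $\mathbb EY_i(x)\ge\mu_d(3b/4)^{-1/d}$ for large $n$.

In either case $D_i=Y_i(x_2)-Y_i(x_1)$ satisfies $\mathbb ED_i\gtrsim\Delta$.

Let $Y_i'$ be computed from $n-1$ points, and let $s\in\{1,2\}$. Adding a point at $y$ changes $Y_i^s$ by at most $(Y_i')^s1\{(Y_i')^d>nV_i(y-x)\}$. The $L^2$ norm of this quantity is at most $Ce^{-c_0nV_i(y-x)}$. For deterministic $0\le a_i\lesssim1/M$, the Efron–Stein inequality and Lemma 2 give
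$$\operatorname{Var}\sum_ia_iY_i(x)^s\lesssim n\int\Big(\frac1M\sum_ie^{-c_0nV_i(y-x)}\Big)^2dy\lesssim\Omega\lesssim\epsilon^2.\tag{9}$$

**Normalizers.** Put $\tilde Q_i=n^{1/d}\hat Q_i$ and $q_i=\mathbb E\tilde Q_i$. The transformed sample lies in a box with one side $2\kappa^{1-1/d}$ and the other sides $2\kappa^{-1/d}$. For $t$ up to its diameter, this box splits into $O(t^{-d}+\kappa^{1-1/d}/t)$ cells of diameter at most $t$. Each cell contains at most two sample points whose second neighbor is farther than $t$.

Let $R$ be $n^{1/d}$ times the second-neighbor distance of a given sample point. Since $(\kappa/n)^{1-1/d}\le\epsilon$, exchangeability gives
$$\mathbb P(R>u)\lesssim u^{-d}+\epsilon/u,\qquad R\lesssim n\epsilon.$$
Hence $q_i\le\mathbb ER\lesssim1$ and $\mathbb ER^2\lesssim\log n+n\epsilon^2\lesssim n\epsilon^2$.

A point is the nearest neighbor of at most $C(d)$ others, since these subtend pairwise angles of at least $60^\circ$ at it. By the triangle inequality, deleting it changes $n\hat Q_i$ by at most a constant times its second-neighbor distance. Efron–Stein gives $\operatorname{Var}\tilde Q_i\lesssim\mathbb ER^2/n\lesssim\epsilon^2$.

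The transformed density is bounded, so in expectation at least half of the points have no neighbor within $c_0n^{-1/d}$. This count has bounded differences. By McDiarmid's inequality, $\min_i\tilde Q_i\gtrsim1$ except with probability $Me^{-c_0n}$. In particular $q_i\asymp1$.

**Conclusion.** Outside an event of probability $O(\epsilon^2)$, there is no truncation at $x_1$, all $\tilde Q_i\gtrsim1$, and $\frac1M\sum D_i^2\lesssim1$. The last statement uses (9) with $s=2$. Cauchy–Schwarz then gives
$$v_d^{1/d}\big(\hat T(x_2)-\hat T(x_1)\big)\ge\frac1M\sum_i\frac{D_i}{\tilde Q_i}\ge\frac1M\sum_i\frac{D_i}{q_i}-C\Big(\frac1M\sum_i(\tilde Q_i-q_i)^2\Big)^{1/2}.$$
The first term has mean $\gtrsim\Delta$ and, by (9), variance $O(\epsilon^2)$. The second has second moment $O(\epsilon^2)$. Chebyshev's inequality completes the proof. ∎

*Remark (optimality).* Suppose the class contains a density with Hölder constant at most $C_\beta/2$ that is constant and at least $2b$ on some ball. Add a bump of height $c_0\epsilon$ and radius $\epsilon^{1/\beta}$ at one point of the ball and subtract one at another, where $\epsilon=n^{-\beta/(2\beta+d)}$. Swapping the signs reverses the ranking. The two sample laws have Kullback–Leibler divergence $O(c_0^2n\epsilon^{2+d/\beta})=O(c_0^2)$. For small $c_0$, Pinsker's inequality shows that every score errs with probability at least $1/4$ under one of them.

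### A.4 Proof of Theorem 4

Constants may depend on $a$ and $\delta$. Almost surely the layers are bi-Lipschitz and $x$ is regular.

At a fixed input, put $B_i=(A_i^\top A_i)^{1/2}$. Negating a row of $\mathbf W_i$ together with its bias switches that unit's slope, and leaves the outer product of the row with itself unchanged. Hence, up to deterministic factors that cancel from $E_i$ and $s_i$,
$$B_i^2=B_{i-1}G_iB_{i-1},$$
where, given the earlier layers, $G_i$ has the law of
$$G=\sum_{j=1}^N\xi_jz_jz_j^\top.$$
Here the $z_j$ are standard Gaussian in $\mathbb R^d$, the $\xi_j$ are uniform on $\{1,a^2\}$, and all are independent.

**One layer.** Let $\lambda$ be the vector of centered log-eigenvalues of $G^{1/2}$, and put $\rho=\mathbb E\|\nu_\lambda\|$ and $\eta=1-\rho$. Since $\sum\lambda_i=0$, Taylor's formula shows that $2\log(F_0(t)/F_\lambda(t))$ lies in $[0,|\lambda|^2/2]$, and is $\gtrsim\min(1,|\lambda|^2)$ for $|t|\le1$. A fixed fraction of $\int F_0$ comes from $[-1,1]$. So (3) gives $\eta\asymp\mathbb E\min(1,|\lambda|^2)$. We claim that
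$$\eta\asymp\min(1,d^2/N).\tag{10}$$

Condition on the $\xi_j$ and put $\bar G=G/\sum\xi_j$. We have $\min(1,|\lambda|^2)\lesssim\|\bar G-\mathrm{Id}\|_F^2$, whose mean is $O(d^2/N)$. This gives the upper bound.

For the lower bound, $Y=\sum_{u\ne v}\bar G_{uv}^2$ has mean $\asymp d^2/N$. Quadratic polynomials in Gaussians satisfy $\|\cdot\|_4\le3\|\cdot\|_2$, so $\|Y\|_2\le9\,\mathbb EY$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/648$ we have both $Y\ge\mathbb EY/2$ and $(\det\bar G)^{1/d}\le\operatorname{tr}\bar G/d\le648$. On this event, either $|\lambda|>1$ or
$$Y\le\|\bar G-(\det\bar G)^{1/d}\mathrm{Id}\|_F^2\lesssim|\lambda|^2.$$
This proves (10).

**Overlaps.** For $i<j$, polar coordinates give
$$\omega_{ij}:=\operatorname{vol}(E_i\cap E_j)=\mathbb E_\theta\min(1,U),\qquad U=\prod_{l=i+1}^j\frac{V_{l-1}(B_i^{-1}\theta)}{V_l(B_i^{-1}\theta)}.$$
The $l$-th factor equals $(\det G_l)^{1/2}(u^\top G_lu)^{-d/2}$, for a unit vector $u$ determined by $\theta$ and the earlier layers. By rotation invariance, the factors are independent copies of $e^{-dZ}$, with $\lambda$ random as above. Thus $\mathbb EU=1$ and $\mathbb E\sqrt U=\rho^{j-i}$. Using Cauchy–Schwarz for the second bound,
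$$\mathbb E\omega_{ij}\le\rho^{j-i},\qquad\mathbb E(1-\omega_{ij})=\tfrac12\mathbb E|1-U|\le\sqrt{1-\rho^{2(j-i)}}\le\sqrt{2\eta(j-i)}.$$

Let $\bar\Omega=M^{-2}\sum_{i,j}\omega_{ij}\le1$. The first bound gives $\mathbb E\bar\Omega\le2/(M\eta)$. Next let $\ell=\min\{M,\lceil\delta^2/(200\eta)\rceil\}$. At least $M\ell$ ordered pairs have $|i-j|<\ell$, and each of them has $\mathbb E(1-\omega_{ij})\le\delta/10$. Two applications of Markov's inequality show that, with probability at least $1-\delta/2$,
$$\bar\Omega\asymp1/(1+M\eta).$$
By Theorem 1 and (10), it remains to show that all $w_i\asymp1/M$ with probability at least $1-\delta/2$.

**Weights.** Let $\Xi=\frac1{2d}(\log\det G-\mathbb E\log\det G)$ and $G_*=\sum z_jz_j^\top$. The squared gradient of $\log\det G$ in the $z_j$ is at most $4a^{-2}\operatorname{tr}G_*^{-1}$, and $\mathbb E\operatorname{tr}G_*^{-1}=d/(N-d-1)$. Switching one $\xi_j$ changes $\log\det G$ by at most $a^{-2}z_j^\top G_*^{-1}z_j$, and $z_j^\top G_*^{-1}z_j$ is Beta$(d/2,(N-d)/2)$. Tensorization of variance and the Gaussian Poincaré inequality give $\mathbb E\Xi^2\lesssim1/N$.

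The determinant of $G_*$ is a product of $d$ chi-squared variables, each with at least $N/2$ degrees of freedom. So $\mathbb E\log\det G\ge d(\log N-C)$. The AM–GM inequality then gives $e^\Xi\le C\sqrt\zeta$, where $\zeta=\sum|z_j|^2/(Nd)$. Considering $\zeta\le2$ and $\zeta>2$ separately,
$$e^\Xi\le1+\Xi+C\Xi^2+C(\zeta-1)^2.$$
Therefore $\mathbb Ee^\Xi\le1+C/N$.

For each input $y$, the sequence $S_i(y)=\frac1d(\log J_i(y)-\mathbb E\log J_i(y))$ is a random walk with steps distributed as $\Xi$. The centering does not depend on $y$. Let $\pi$ be the probability measure on $\mathcal X$ proportional to $f^{1-1/d}$. Up to a factor independent of $i$,
$$s_i(x)=e^{S_i(x)}\Big/\int e^{S_i}d\pi.$$

Since $M\le N$, Doob's inequality gives $\mathbb E\max_i|S_i(y)|\lesssim1$ for every $y$. By Markov's inequality, this bounds all numerators above and below with probability $1-\delta/6$. Together with $\log\int e^{S_i}d\pi\ge-\int\max_j|S_j|\,d\pi$, it also bounds all denominators below with probability $1-\delta/6$. Finally, the denominators form a nonnegative submartingale with mean at most $(1+C/N)^M\lesssim1$, so Doob's maximal inequality bounds them above with probability $1-\delta/6$. On these three events all $w_i\asymp1/M$. ∎
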